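\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}

\DeclarePairedDelimiterX{\scalp}[2]{\langle}{\rangle}{#1,#2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Equilibria of distributed learning with exponential families: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative models that learn from private data and from each other's samples can be viewed as players in a game. Schlesinger and Flach state that this game has a unique, asymptotically stable Nash equilibrium whenever every model belongs to an exponential family. We show that the statement is false in this generality, so that no proof at full strength exists. Two models with different sufficient statistics on a four-point space can have three equilibria, or none. For models with a common statistic we prove the entire statement, with global stability, from one inequality for a weighted sum of Kullback--Leibler divergences. The proof needs neither a dual game, nor the theory of concave games, nor a fixed point theorem. For different statistics, the same function gives uniqueness and global stability if a matrix of interaction gains has spectral radius below one. This threshold cannot be raised.
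\end{abstract}

\section{Introduction}

Distributed learning aims at training several models together while their data stay private. Federated Learning \cite{McMahan} does this by averaging parameters. Schlesinger and Flach \cite{SF} let the models exchange synthetic examples instead. Each model maximizes the likelihood of a mixture of its own data and the samples of the others, which defines a game. Their Theorem~1 asserts that for exponential family models this game has a unique, asymptotically stable Nash equilibrium.

The only argument for this assertion that we know of is the original one. Following \cite{FSS}, it passes to a dual game of entropy maximization under moment constraints, checks diagonal strict concavity, and invokes three theorems of Rosen \cite{Rosen}. The assertion allows each model its own sufficient statistic, and we find that it fails for this reason. We therefore do {\em not} prove it as stated. We refute it and give short proofs of corrected versions.

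A related line of work studies repeated retraining on synthetic data. For a single model, \cite{Bertrand} proves local stability if the share of real data is large enough. For two interacting models, \cite{Zhang} obtains a unique stable point under a condition of the same kind. Closest to our result on different statistics is \cite{Wei}, which treats general models on a weighted graph. It assumes that a fixed point exists and derives its local stability under retraining from the spectral radius of a comparison matrix evaluated at that point. Our condition has a similar form. It is limited to exponential families, but it does not involve the data and gives global conclusions.

Our tools are classical. Weighted sums of convex potentials are standard Lyapunov functions for recurrent networks \cite{FortiTesi}, and the choice of the weights is the usual diagonal scaling of an M-matrix \cite{BP}. The linear system behind the common family case appears in \cite{SF} for unrestricted models.

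This paper contributes the following:
\begin{itemize}
    \item A short and elementary proof of existence, uniqueness and global asymptotic stability for models with a common statistic, under the assumptions of \cite{SF}.
    \item An extension to arbitrary statistics under a spectral condition with the best possible constant.
    \item Counterexamples to the existence, the uniqueness and the stability asserted in \cite[Theorem~1]{SF}.
\end{itemize}

Sec.~\ref{sec:game} defines the game and gives the short proof. Sec.~\ref{sec:het} turns to different statistics. Sec.~\ref{sec:counter} contains the counterexamples and locates the gap in the original argument. Sec.~\ref{sec:ext} discusses the scope of the results.

\section{The game and its equilibrium}\label{sec:game}

Let $x$ range over a finite set, and let $\pi_1,\ldots,\pi_N$ be the local data distributions. The $i$th model is
\begin{equation}\label{eq:family}
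    p_{\theta_i}(x) = \exp\bigl[\scalp{\phi_i(x)}{\theta_i} - A_i(\theta_i)\bigr] ,
\end{equation}
where $\theta_i$ ranges over a Euclidean space. We take the statistics to be minimal, i.e.~$\scalp{\phi_i(x)}{a}$ is constant in $x$ only for $a=0$. This merely removes redundant parameters. We write $\E_{\theta_i}$ for the expectation under $p_{\theta_i}$ and put $\mu_i(\theta_i)=\E_{\theta_i}\phi_i$.

As in \cite{SF}, the weights satisfy $\alpha_{ij}\geq 0$, $\sum_j\alpha_{ij}=1$ and $\alpha_{ii}>0$. Let $B$ be the matrix $(\alpha_{ij})$ with its diagonal set to zero. Player $i$ chooses $\theta_i$ and has the utility
\begin{equation}\label{eq:utility}
    L_i(\theta) = \sum_x\Bigl[\alpha_{ii}\pi_i(x) + \sum_j B_{ij}\,p_{\theta_j}(x)\Bigr]\log p_{\theta_i}(x) .
\end{equation}

For a fixed distribution $q$, the log-likelihood $\E_q\log p_{\theta_i}$ has gradient $\E_q\phi_i-\mu_i(\theta_i)$ and negative definite Hessian $-\Cov_{\theta_i}(\phi_i)$. We need two familiar facts about it.
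\begin{itemize}
    \item[(a)] It is strictly concave. In particular, $\mu_i$ is injective.
    \item[(b)] If $q$ is strictly positive, its superlevel sets are compact. In particular, it has a maximizer, at which $\mu_i(\theta_i)=\E_q\phi_i$.
\end{itemize}
To see (b), note that all terms $q(x)\log p_{\theta_i}(x)$ are nonpositive. A lower bound on their sum thus bounds every $\log p_{\theta_i}(x)$, hence every difference $\scalp{\phi_i(x)-\phi_i(y)}{\theta_i}$, and hence $\theta_i$.

By (a), the Nash equilibria are exactly the zeros of the vector field $g$ with components $g_i=\nabla_{\theta_i}L_i$, that is,
\begin{equation}\label{eq:field}
    g_i(\theta) = \alpha_{ii}\E_{\pi_i}\phi_i + \sum_j B_{ij}\,\E_{\theta_j}\phi_i - \mu_i(\theta_i) .
\end{equation}
Stability refers to the gradient ascent $\dot\theta=g(\theta)$, which is the continuous-time form of the learning algorithm of \cite{SF}.

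The proof in \cite{SF} assumes an interior feasible point, i.e.~strictly positive distributions $q_1,\ldots,q_N$ with
\begin{equation}\label{eq:feasible}
    \E_{q_i}\phi_i = \alpha_{ii}\E_{\pi_i}\phi_i + \sum_j B_{ij}\,\E_{q_j}\phi_i \quad \forall i .
\end{equation}
We call the game {\em feasible} if such distributions exist. This assumption cannot be dropped, because any equilibrium $\theta$ solves \eqref{eq:feasible} with $q_i=p_{\theta_i}$. In these terms, \cite[Theorem~1]{SF} says that every feasible game has a unique, asymptotically stable equilibrium. We first prove this for a common statistic, with arbitrary data and weights.

\begin{theorem}\label{T1}
A feasible game with $\phi_1=\dots=\phi_N$ has exactly one Nash equilibrium, and this equilibrium is globally asymptotically stable.
\end{theorem}

\begin{proof}
Write $\phi$ and $\mu$ for the common statistic and its mean. By (b) there are $\theta_i^*$ with $\mu(\theta_i^*)=\E_{q_i}\phi$. Then \eqref{eq:feasible} reads $g(\theta^*)=0$, so $\theta^*$ is an equilibrium.

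The row sums of $B$ are below one. Hence the series $w=\sum_{l\geq0}(B^\top)^l\one$ converges, and $w_j=1+\sum_i w_iB_{ij}\geq1$. Define
\begin{equation}\label{eq:V}
    V(\theta) = \sum_i w_i \KL\bigl(p_{\theta_i^*}\,\|\,p_{\theta_i}\bigr)
\end{equation}
and $d_i=\mu(\theta_i)-\mu(\theta_i^*)$. We have $\nabla_{\theta_i}V=w_id_i$, and subtracting $g_i(\theta^*)=0$ from \eqref{eq:field} gives $g_i=\sum_jB_{ij}d_j-d_i$. Since $2\scalp{d_i}{d_j}\leq|d_i|^2+|d_j|^2$ and $\sum_jB_{ij}\leq1$,
\begin{equation}\label{eq:key}
\begin{split}
    2\scalp{\nabla V}{g} &\leq \sum_i w_i\Bigl[\sum_j B_{ij}|d_j|^2-|d_i|^2\Bigr] \\
    &= -\sum_j|d_j|^2 .
\end{split}
\end{equation}
By (a), this is negative for all $\theta\neq\theta^*$. So $g$ has no other zero, and $V$ decreases along trajectories.

The function $V\geq0$ vanishes only at $\theta^*$. By (b), the sets $\{V\leq c\}$ are compact neighborhoods of $\theta^*$, which shrink to $\theta^*$ as $c\downarrow0$. No trajectory leaves them, which is stability. On each compact set $\{\varepsilon\leq V\leq c\}$ with $\varepsilon>0$, the function $V$ decreases at a rate bounded away from zero. Therefore $V\to0$ and $\theta\to\theta^*$ along every trajectory.
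\end{proof}

The argument works in the parameters that the algorithm actually updates. For this reason it also gives almost sure convergence of stochastic gradient ascent (see the Appendix).

\section{Heterogeneous model families}\label{sec:het}

If the statistics differ, player $i$ observes model $j$ through the moments $\E_{\theta_j}\phi_i$, which player $j$ does not fit. A small change in the moments fitted by $j$ may cause a large change in those observed by $i$. We measure this by the {\em gain} $\kappa_{ij}$, the least constant such that
\begin{equation}\label{eq:gain}
    \bigl|\E_{\theta_j}\phi_i-\E_{\theta_j'}\phi_i\bigr| \leq \kappa_{ij}\bigl|\mu_j(\theta_j)-\mu_j(\theta_j')\bigr|
\end{equation}
for all $\theta_j,\theta_j'$. The gains depend only on the statistics, and they are always finite (see the Appendix). Let $G$ be the matrix with entries $G_{ij}=B_{ij}\kappa_{ij}$, and let $\rho(G)$ be its spectral radius.

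We note that, by (a), (b) and the inverse function theorem, $\mu_i$ is a diffeomorphism onto the convex set $\{\E_q\phi_i : q>0\}$.

\begin{theorem}\label{T2}
Let the statistics $\phi_i$ be arbitrary.
\begin{enumerate}
    \item If each $\E_{\pi_i}\log p_{\theta_i}$ has a maximizer (e.g.~if all $\pi_i$ are strictly positive), then a Nash equilibrium exists.
    \item If an equilibrium exists and $\rho(G)<1$, then it is unique and globally asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Replacing $\pi_i$ by its maximum likelihood fit preserves $\E_{\pi_i}\phi_i$ and hence $g$. So we may assume $\pi_i>0$. For any distributions $q_1,\ldots,q_N$, the mixture $\alpha_{ii}\pi_i+\sum_jB_{ij}q_j$ is then strictly positive. The right-hand side of \eqref{eq:feasible} thus equals $\mu_i(\theta_i)$ for a unique $\theta_i$, which depends continuously on the $q_j$. By Brouwer's theorem, the self-map $(q_i)_i\mapsto(p_{\theta_i})_i$ of a product of simplices has a fixed point. There $g(\theta)=0$.

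2) Let $\theta^*$ be an equilibrium and $d_i=\mu_i(\theta_i)-\mu_i(\theta_i^*)$. By \eqref{eq:field} and \eqref{eq:gain}, we have $|g_i+d_i|\leq\sum_jG_{ij}|d_j|$. The positive vectors $u=\sum_{l\geq0}G^l\one$ and $v=\sum_{l\geq0}(G^\top)^l\one$ satisfy $Gu=u-\one$ and $G^\top v=v-\one$. Take $w_i=v_i/u_i$ in \eqref{eq:V} and put $z_i=|d_i|/u_i$. Using $2z_iz_j\leq z_i^2+z_j^2$, we obtain
\begin{align*}
    2\scalp{\nabla V}{g}
    &\leq 2\sum_{i,j}v_iG_{ij}u_jz_iz_j-2\sum_iu_iv_iz_i^2 \\
    &\leq \sum_i\bigl[v_i(Gu)_i+u_i(G^\top v)_i-2u_iv_i\bigr]z_i^2 \\
    &= -\sum_i(u_i+v_i)z_i^2 .
\end{align*}
This replaces \eqref{eq:key}, and the proof ends as for Theorem~\ref{T1}.
\end{proof}

Since the gains are finite, any given collection of families satisfies $\rho(G)<1$ once all $\alpha_{ii}$ are close enough to one. If all gains are at most one, the condition holds for all admissible weights. This happens, for instance, with Ising models on different subsets of variables. Let $x$ be a vector of signs, and let $\phi_i$ list the variables in a subset $S_i$ together with their pairwise products. Each component of $\phi_i$ either is a component of $\phi_j$ or has mean zero under every $p_{\theta_j}$. Hence $\kappa_{ij}\leq1$.

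\section{Counterexamples}\label{sec:counter}

We use two players with $\alpha_{11}=\alpha_{22}=\alpha$ and $\alpha_{12}=\alpha_{21}=\beta=1-\alpha$. For a number $k>2$, the sample space consists of the four points
\begin{equation}\label{eq:points}
    (0,0),\quad(1,1),\quad(2,k),\quad(k,2) ,
\end{equation}
and $\phi_i(x)$ is the $i$th coordinate of $x$. Swapping the coordinates exchanges the two families, so they even have the same cumulant function. Both players hold the same data $\pi=(1-3\varepsilon,\varepsilon,\varepsilon,\varepsilon)$, under which both statistics have mean $m=(k+3)\varepsilon$.

Let $h(t)$ be the mean of $\phi_1-\beta\phi_2$ under the first model with $\theta_1=\log t$, i.e.
\begin{equation}\label{eq:h}
    h(t) = \frac{\alpha t+(2-\beta k)\,t^2+(k-2\beta)\,t^k}{1+t+t^2+t^k} .
\end{equation}
By \eqref{eq:field} and the symmetry,
\begin{equation}\label{eq:sum}
    g_1+g_2 = 2\alpha m-h(e^{\theta_1})-h(e^{\theta_2}) .
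\end{equation}
On the diagonal $\theta_1=\theta_2=\log t$ we have $g_1=g_2=\alpha m-h(t)$. The diagonal is therefore invariant under gradient ascent, and every root $t>0$ of $h(t)=\alpha m$ gives a Nash equilibrium. Different roots give different distributions.

\subsection{Three equilibria}\label{sec:three}

Take $\alpha=1/2$, $k=8$ and $\varepsilon=1/220$, so that $m=1/20$. The game is feasible with $q_1=q_2=\pi$. The equation $h(t)=\alpha m$ becomes
\begin{equation}
    \frac{t-4t^2+14t^8}{1+t+t^2+t^8} = \frac{1}{20} .
\end{equation}
Its left-hand side is
\begin{itemize}
    \item[--] zero at $t=0$,
    \item[--] larger than $\frac1{16}\cdot\frac78>\frac1{20}$ at $t=\frac18$,
    \item[--] negative at $t=\frac12$,
    \item[--] equal to $\frac{11}{4}$ at $t=1$.
\end{itemize}
So the game has at least three equilibria. This refutes \cite[Theorem~1]{SF}, whichever dynamics is used to define stability.

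One of the equilibria is unstable under gradient ascent. Let $t_0$ be the largest root below $1/2$. Then $g_1=g_2>0$ on the diagonal for $t_0<t\leq1/2$, so trajectories that start arbitrarily close to $t_0$ reach $t=1/2$.

\subsection{No equilibrium}

Take $\alpha=1/2$, $k=5$ and $\varepsilon=0$, so that $m=0$. The distributions $q_1=(1,1,9,1)/12$ and $q_2=(1,1,1,9)/12$ give $(\phi_1,\phi_2)$ the means $(2,4)$ and $(4,2)$. They solve \eqref{eq:feasible}, so the game is feasible. The numerator in \eqref{eq:h} is now $(t-t^2+8t^5)/2$, which is positive for all $t>0$. By \eqref{eq:sum}, $g_1+g_2<0$ everywhere, and there is no equilibrium. In particular, feasibility cannot replace the assumption in the first part of Theorem~\ref{T2}.

\subsection{Sharpness of the threshold}

Fix any $\alpha\in(0,1)$ and $r>1$. We construct a game with strictly positive data, $\rho(G)\leq r$, and at least three equilibria.

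Put $k=1+r/\beta$. On the points \eqref{eq:points}, the function $\phi_1-\beta\phi_2$ takes the values
\begin{equation*}
    0,\quad \alpha,\quad \alpha-(r-1),\quad k-2\beta>2\alpha .
\end{equation*}
Choose $m\in(0,1)$ with $\alpha m>\alpha-(r-1)$, and let $\varepsilon=m/(k+3)$. The four values then lie alternately below and above $\alpha m$. Replace the four points by groups of $1$, $n^3$, $n^4$ and $n^4$ copies, and spread $\pi$ evenly within each group. The symmetry is preserved. We again write $h(t)$ for the mean of $\phi_1-\beta\phi_2$ under the first model, which now weights the groups in the ratio
\begin{equation*}
    1 : n^3t : n^4t^2 : n^4t^k .
\end{equation*}
As $n\to\infty$, the mass concentrates on the second group for $t=n^{-2}$, and on the third for $t=n^{-1/2}$. Fix $n$ so large that $h(n^{-2})>\alpha m>h(n^{-1/2})$. The mass concentrates on the first group as $t\to0$, and on the fourth as $t\to\infty$. Hence $h(t)=\alpha m$ has at least three roots.

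Any two points $x,y$ of \eqref{eq:points} satisfy
\begin{equation*}
    |\phi_1(x)-\phi_1(y)|\leq(k-1)\,|\phi_2(x)-\phi_2(y)| .
\end{equation*}
Multiplying by $|\phi_2(x)-\phi_2(y)|$ and averaging over independent $x,y\sim p_{\theta_2}$ gives $|\Cov_{\theta_2}(\phi_1,\phi_2)|\leq(k-1)\Cov_{\theta_2}(\phi_2)$. These two covariances are the derivatives of $\E_{\theta_2}\phi_1$ and $\mu_2(\theta_2)$. Thus $\kappa_{12}\leq k-1$, likewise $\kappa_{21}\leq k-1$, and $\rho(G)\leq\beta(k-1)=r$.

\subsection{The gap in the dual argument}

In Rosen's setting, all players are bound by one shared constraint set. His Theorem~4 gives uniqueness of the {\em normalized} equilibrium for fixed player weights, and not of all equilibria (see also \cite{FK}). In the dual game of \cite{SF}, however, player $i$ is bound only by the $i$th equation of \eqref{eq:feasible}, although its strategy occurs in the other equations too. If all equations are imposed jointly, the normalized equilibrium is the maximizer of a weighted sum of entropies. The Lagrange conditions for its $i$th component also involve the statistics of the players who learn from $i$. This component therefore need not lie in the family \eqref{eq:family}, and uniqueness of the maximizer does not transfer to the game \eqref{eq:utility}. The discrepancy disappears for a common statistic.

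\section{Limitations and extensions}\label{sec:ext}

The constant in the condition $\rho(G)<1$ is optimal, but we do not claim that the condition is necessary for an individual game. Nor do we treat the semi-supervised utilities of \cite{SF}, which are outside the theorem stated there.

Models without private data are left for future work in \cite{SF}. For a common statistic they need no new argument. The proof of Theorem~\ref{T1} uses $\alpha_{ii}>0$ only to ensure $\rho(B)<1$. This still holds if a chain of positive weights leads from every player to some player $j$ with $\alpha_{jj}>0$, because all row sums of $B^N$ are then below one. A related reachability condition governs model collapse in \cite{Wu}.

We assumed a finite sample space, as the use of Rosen's finite-dimensional theorems in \cite{SF} also requires. Theorem~\ref{T1} extends to any minimal exponential family with an open natural parameter set, provided that the means in \eqref{eq:feasible} are finite and the $q_i$ have positive densities. For such a family, $\mu$ maps the parameter set bijectively onto the interior of the convex support of $\phi$ \cite[Theorem~3.6]{Brown}. This interior contains $\E_{q_i}\phi$, which provides $\theta^*$. The function $V$, set to $+\infty$ outside the parameter set, is convex and lower semicontinuous with a unique minimizer, so its sublevel sets are compact. These were the only two uses of (b).

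\section{Conclusion}

For models with a common sufficient statistic, the equilibrium of the learning game is obtained by matching moments, and the single inequality \eqref{eq:key} shows that it is unique and globally stable. Models with different statistics can amplify each other's deviations, and the theorem of \cite{SF} then fails already on four points. It holds again, with global stability, if the local maximum likelihood estimates exist and the gain matrix has spectral radius below one.

\appendix

\subsection{Stochastic gradient ascent}

The algorithm of \cite{SF} leaves the schedule and the step sizes open. We fix them as follows. Start from any $\theta^0$. In step $s$, choose a player $i$ uniformly at random, draw $x$ from $\alpha_{ii}\pi_i+\sum_jB_{ij}p_{\theta_j}$, and add $\gamma_s[\phi_i(x)-\mu_i(\theta_i)]$ to $\theta_i$. The step sizes are positive numbers with $\sum_s\gamma_s=\infty$ and $\sum_s\gamma_s^2<\infty$. Under the assumptions of Theorem~\ref{T1}, or of the second part of Theorem~\ref{T2}, the iterates $\theta^s$ converge to $\theta^*$ almost surely.

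The argument is that of Robbins and Siegmund \cite{RS}. Put $W=-\scalp{\nabla V}{g}/N$, which is nonnegative and vanishes only at $\theta^*$. The update directions and the Hessian of $V$ are bounded, since the sample space is finite. Taylor's formula thus gives
\begin{equation*}
    \E\bigl[V(\theta^{s+1})\mid\theta^0,\ldots,\theta^s\bigr] \leq V(\theta^s)-\gamma_sW(\theta^s)+C\gamma_s^2
\end{equation*}
with a constant $C$. Consequently,
\begin{equation*}
    V(\theta^s)+\sum_{l<s}\gamma_lW(\theta^l)+C\sum_{l\geq s}\gamma_l^2
\end{equation*}
is a nonnegative supermartingale and converges almost surely. Hence $\sum_l\gamma_lW(\theta^l)$ is finite and $V(\theta^s)$ has a limit. If this limit were positive, the iterates would eventually stay in a compact set on which $W$ is bounded away from zero. This contradicts $\sum_l\gamma_l=\infty$.

\subsection{Finiteness of the gains}

Regard $\E_{\theta_j}\phi_i$ as a function of $\mu_j(\theta_j)$. Its domain is convex, so it suffices to bound its Jacobian $\Cov_{\theta_j}(\phi_i,\phi_j)\Cov_{\theta_j}(\phi_j)^{-1}$. Each row of this matrix is the slope of the affine least squares fit of a component $y$ of $\phi_i$ by $\phi_j$, with weights $p_{\theta_j}(x)$.

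We use the following result \cite{BT}, which goes back to Jacobi. If $\Phi$ has full column rank and $D$ is a positive diagonal matrix, then $(\Phi^\top D\Phi)^{-1}\Phi^\top Dy$ is a convex combination of the vectors $\Phi_S^{-1}y_S$, where $S$ ranges over the sets of rows for which $\Phi_S$ is square and invertible. Let $\Phi$ have the rows $(1,\phi_j(x)^\top)$. It has full column rank by minimality. The finitely many vectors $\Phi_S^{-1}y_S$ do not depend on $\theta_j$, so the Jacobian is bounded and $\kappa_{ij}<\infty$.

\end{document}
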